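# Estimation Consistency of the Group Lasso under Heavy-Tailed Noise: Sharp Rates for Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhang (2009) proved that the group Lasso is ℓ₂-consistent for fixed designs under a sparse eigenvalue condition and Gaussian noise. We allow arbitrary independent noise of finite variance, require no bound on the entries of the design, and find the optimal rate. With $n$ observations, $p\ge n$ groups of size $d$, $s$ active groups, bounded sparse eigenvalues and $q\ge2$ noise moments, the mean squared error is at most of order

$$\frac{s\,(d+\log(ep/s))}{n}+\Big(\frac{s\mu^2}{n}\Big)^{1-2/q}.$$

Here $\mu\le1$ measures the largest weight of one observation in one group. Thus the cost of heavy tails never exceeds $(s/n)^{1-2/q}$, however large $p$ and $d$ are. The tuning uses no knowledge of the noise. We prove matching minimax lower bounds for $1/s\le\mu^2\le1$, and we also determine the worst-case rate for every tail envelope that dominates a Gaussian.

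## 1 Introduction

The fixed design theory of sparse regression is well developed for Gaussian noise. Meinshausen and Yu (2009) derived ℓ₂-consistency of the Lasso from a condition on sparse eigenvalues. Liu and Zhang (2009) carried this over to the group Lasso of Yuan and Lin (2006), with squared error of order $sd\log(pd)/n$. Huang and Zhang (2010) and Lounici et al. (2011) improved the rate to $s(d+\log p)/n$. The logarithm was later reduced to the optimal $\log(ep/s)$; see Bellec et al. (2018) for the Lasso, and Bellec and Kuchibhotla (2019) and Dedieu (2019) for groups.

We ask what a sparse eigenvalue condition guarantees when the noise is not Gaussian. Such a condition permits columns concentrated on a few observations, such as dummy variables for rare categories, and these columns do not average out large errors. It also permits exponentially many groups, some of which may align with the large errors. With $q$ moments, truncation followed by concentration for bounded variables gives the rate $sd/n+(s\log(ep/s)/n)^{1-2/q}$, in which the costs of dimension and of tails multiply.

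Our main contribution is to show that these costs add. Theorem 1 bounds the error for arbitrary noise laws through a single tail level $H$ that does not depend on $p$, and Corollary 1 gives explicit rates. The proof rests on a new maximal inequality, (7), which uses the upper sparse eigenvalue to count the groups that can concentrate on few observations. Theorem 2 shows that no estimator, robust or otherwise, has a better worst-case rate over the same designs. Section 4.2 shows that eigenvalue bounds of order $O(s)$ alone would not suffice for any estimator.

The closest work is by Comminges et al. (2021). For the identity design they found the rates $(s/n)^{1-2/q}$ under polynomial tails and $(s/n)\log^{2/\alpha}(en/s)$ under Weibull tails. They left open the rates for designs lying between the identity and well-spread ones. Theorem 2(a) answers this question for the design classes indexed by $\mu\ge s^{-1/2}$. The other heavy-tailed results we know of impose size, moment or tail conditions on the covariates (Lounici et al., 2011; Belloni et al., 2014; Han and Wellner, 2019; Kuchibhotla and Chakrabortty, 2022). They can be sharper on well-spread designs, but they do not give our rate from eigenvalues alone. Chang (2026) proves worst-case maximal inequalities under variance and envelope conditions, without eigenvalue constraints.

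## 2 The Group Lasso

We observe

$$Y=X\beta+\epsilon=\sum_{j=1}^pX_j\beta_j+\epsilon ,$$

where $X_j$ is a deterministic $n\times d_j$ matrix whose columns have squared norm $n$. The errors are independent and centered, need not be identically distributed, and satisfy $\sigma^2=\max_iE\epsilon_i^2\in(0,\infty)$.

Write $\|\cdot\|$ for the Euclidean norm, $A_j=X_j/\sqrt n$, $A=X/\sqrt n$, $d=\max_jd_j$ and $S(b)=\{j:b_j\ne0\}$. The set $S=S(\beta)$ has at most $s$ elements. Put

$$R=\frac ns,\qquad N=\log\frac{eR}{d},\qquad L=\log\frac{ep}{s}.$$

We assume $1\le s\le p$, $sd\le n$ and $L\le n$. The letters $C,c$ denote positive absolute constants, with subscripts indicating any dependence.

For $\lambda>0$, let $\widehat\beta^\lambda$ be the solution of smallest norm of

$$\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\sqrt n\sum_{j=1}^p\|b_j\|.\tag{1}$$

**Proposition 1** (Yuan and Lin, 2006). *A vector $b$ solves (1) if and only if, for every $j$,*

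$$A_j^T(Y-Xb)=\lambda z_j,\quad\text{where }\|z_j\|\le1\text{, and }z_j=b_j/\|b_j\|\text{ if }b_j\neq0.\tag{2}$$

We tune $\lambda$ by the size of the fitted model. Fix an integer $k$. Start at $\lambda_0=\max_j\|A_j^TY\|$, where the solution is zero, and halve $\lambda$ repeatedly. Let $\widetilde\beta$ be the last solution before the first one that has more than $k$ nonzero groups. If there is no such solution, take a limit point of the sequence, which is bounded by Lemma 2(i) below. If $\lambda_0=0$, set $\widetilde\beta=0$.

The noise enters through the seminorm

$$Z(v)=\max_{|T|\le s}\Big(\frac1s\sum_{j\in T}\|A_j^Tv\|^2\Big)^{1/2}.$$

Write $Z=Z(\epsilon)$ and $w_j=A_j^T\epsilon$. Note that $\sum_{j\in T}\|w_j\|^2\le\max(s,|T|)Z^2$ for every $T$.

**Lemma 1.** *Suppose $b$ satisfies (2) for all $j\in S\cup S(b)$, and let $h=\sqrt n(b-\beta)$. Then*

$$\|Ah\|^2\le\sum_j\|w_j\|\|h_j\|+\lambda\sum_{j\in S}\|h_j\|-\lambda\sum_{j\notin S}\|h_j\|.\tag{3}$$

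*If also $\lambda\ge2Z$, then*

$$\|Ah\|^2+\frac\lambda2\sum_{j\notin S}\|h_j\|\le\lambda\sqrt{5s/2}\,\|h\|.\tag{4}$$

**Proof:** By (2), $\|Ah\|^2=\sum_{j\in S\cup S(b)}\langle w_j-\lambda z_j,h_j\rangle$, and $\langle z_j,h_j\rangle=\|h_j\|$ off $S$. This gives (3). Fewer than $s$ indices have $\|w_j\|>Z$, so $\lambda\ge2Z$ implies $\sum_j(\|w_j\|-\lambda/2)_+^2\le s\lambda^2/4$. The left side of (4) is therefore at most $\frac32\lambda\sqrt s\|h_S\|+\frac12\lambda\sqrt s\|h_{S^c}\|$. Apply the Cauchy–Schwarz inequality. Q.E.D.

**Remark 1.** For equal group sizes, (1) is the estimator of Liu and Zhang up to a rescaling of $\lambda$. For unequal sizes we use the common weight $\sqrt d$ in place of their $\sqrt{d_j}$.

## 3 ℓ₂-Consistency under General Noise

We define the quantities describing the design and the noise, then prove the main bound and evaluate it.

**Definition 1.** Let $\phi_{\min}(r)$ and $\phi_{\max}(r)$ be the minimum and maximum of $\|Ab\|^2$ over unit vectors with $|S(b)|\le r$. Put $\phi_1=\phi_{\max}(1)\in[1,d]$. Let $\mu\in(0,1]$ be any number such that

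$$\text{every row of every }A_j\text{ has squared norm at most }\mu^2\phi_1.\tag{5}$$

Finally, set

$$\Lambda=L\log(en/L),\qquad s_*=\max\{s,\lceil\Lambda/\mu^2\rceil\},\qquad\phi_*=\phi_{\max}(s_*).$$

The choice $\mu=1$ is always valid, so (5) does not restrict the design. We have $L\le\Lambda\le n$. Summing (5) over rows gives $\mu^2\ge1/n$, and hence $s_*\le n^2$.

**Definition 2.** Let $\psi(x)=\min\{x^2,\mu|x|\}$. For a random variable $W$ with $0<EW^2<\infty$ and for $y>0$, put

$$\Gamma_W(y)=E\Big[W^2\min\big\{R,\ (d+N)e^{N\psi(W/y)}\big\}\Big].$$

The *tail level* $H(W)$ is the unique solution of $\Gamma_W(y)=y^2$, with $H(0)=0$. We write $H=\max_iH(\epsilon_i)$.

The function $\Gamma_W$ is continuous and nonincreasing, with values between $dEW^2$ and $REW^2$. Hence the solution exists and $H^2\ge d\sigma^2$. Also, $H(W)$ is monotone under stochastic domination of $|W|$.

**Assumption 1.** The integer $k$ satisfies $k\,\phi_{\min}(k+s)>10\,s\,\phi_{\max}(k)$.

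This forces $k>10s$. We abbreviate $\phi_-=\phi_{\min}(k+s)$.

**Theorem 1 (Convergence in ℓ₂-norm).** *Suppose Assumption 1 holds.*

*(a) The tuned estimator satisfies*

$$E\|\widetilde\beta-\beta\|^2\le\frac{Ck}{n\phi_-^2}\big(\sigma^2\phi_1L+\phi_*H^2\big).$$

*(b) For $t>0$, the following holds with probability at least $1-C/t^2$. For all $\lambda\ge2\sigma\sqrt{2\phi_1L}+2t\sqrt{\phi_*}H$, the solution of (1) is unique, has fewer than $k$ nonzero groups, and satisfies*

$$\|\widehat\beta^\lambda-\beta\|^2\le\frac{5s\lambda^2}{2n\phi_-^2}.\tag{6}$$

*(c) For Gaussian errors, $\phi_*H^2$ may be replaced by $\sigma^2d$ in (a) and (b).*

**Proof:** We first reduce the theorem to a bound on $Z$. This deterministic step follows the model size arguments of Zhang and Huang (2008) and Wei and Huang (2010). The use of the $s$ largest noise correlations in place of the largest one follows Bellec et al. (2018).

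**Lemma 2.** *(i) Any solution $b$ of (2) with $|S(b)|\le k$ satisfies $\sqrt n\,\phi_-\|b-\beta\|\le Z\sqrt{k+s}+\lambda\sqrt s$.*

*(ii) If $\lambda\ge2Z$, the solution of (1) is unique, has fewer than $k$ nonzero groups, and satisfies (6).*

*(iii) $\|\widetilde\beta-\beta\|^2\le9kZ^2/(n\phi_-^2)$.*

**Proof:** Part (i) follows from (3), since $h$ has at most $k+s$ nonzero groups.

For (ii), let $b$ minimize (1) subject to $|S(b)\setminus S|\le k$. It satisfies (2) on $S\cup S(b)$. Thus (4) gives (6) for $b$, together with $\|Ah\|^2\le5s\lambda^2/(2\phi_-)$. Let

$$\mathcal E=\{j:\|A_j^T(\epsilon-Ah)\|\ge\lambda\}\supseteq S(b).$$

If $\mathcal E$ contained $k$ indices, the triangle inequality on those indices would give

$$\lambda\sqrt k\le Z\sqrt k+\sqrt{\phi_{\max}(k)}\,\|Ah\|.$$

This implies $k\le10s\phi_{\max}(k)/\phi_-$, contrary to Assumption 1. So $|\mathcal E|<k$. Any single group of $b$ can then be varied without violating the constraint. Hence (2) holds for every $j$, and $b$ solves (1). All solutions have the same fitted values, so they are supported on $\mathcal E$. They coincide because $\phi_->0$.

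For (iii), if the halving stops, (ii) shows that the selected $\lambda$ is below $4Z$. Apply (i) and $\sqrt{k+s}+4\sqrt s\le3\sqrt k$. In the remaining cases, apply (i) with $\lambda\to0$ or $\lambda=0$. Q.E.D.

By Lemma 2 and Markov's inequality, parts (a) and (b) follow from the maximal inequality

$$\boxed{\,E\big(Z-\sigma\sqrt{2\phi_1L}\big)_+^2\le C\phi_*H^2.\,}\tag{7}$$

We prove it for every design, without Assumption 1, by splitting both the noise and the design.

*Splitting the noise.* Let

$$\bar\epsilon_i=\epsilon_i\mathbf 1\{(d+N)e^{N\psi(\epsilon_i/H)}\le R\},\qquad\xi_i=\bar\epsilon_i-E\bar\epsilon_i.$$

Since $\Gamma_{\epsilon_i}(H)\le H^2$ and $R\le de^N$,

$$|\bar\epsilon_i|\le\frac H\mu,\qquad E\big[\bar\epsilon_i^2e^{N\psi(\bar\epsilon_i/H)}\big]\le\frac{H^2}{d+N},\qquad E(\epsilon_i-\bar\epsilon_i)^2\le\frac{H^2}R.\tag{8}$$

The variable $\epsilon_i-\xi_i$ is the centered version of $\epsilon_i-\bar\epsilon_i$. Therefore

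$$EZ(\epsilon-\xi)^2\le\frac{\phi_*}sE\|\epsilon-\xi\|^2\le\phi_*H^2.\tag{9}$$

*Splitting the design.* For a unit vector $z\in\mathbb R^n$ and $|T|\le s_*$, we have $\sum_{j\in T}\|A_j^Tz\|^2\le\phi_*$. Consequently

$$\#\{j:\|A_j^Tz\|^2>\phi_*/s_*\}<s_*.\tag{10}$$

Write $A_j=A_j'+A_j''$, where $A_j'$ keeps the rows of squared norm greater than $\phi_*/s_*$ and $A_j''$ keeps the others. Applying the last two facts to each coordinate vector gives

$$\sum_j\|A_j'\|_F^2\le n\phi_*.\tag{11}$$

Define $Z'$ and $Z''$ like $Z$, using $A_j'$ and $A_j''$. Then

$$Z\le Z(\epsilon-\xi)+Z'(\xi)+Z''(\xi).\tag{12}$$

The next lemma handles the large rows. Its proof uses decoupling as in Rudelson and Vershynin (2013) and Krahmer et al. (2014). We need a moment bound proportional to $\|A_j'\|_F^2$, so that (11) can replace a union bound over the $p$ groups.

**Lemma 3.** $EZ'(\xi)^2\le C\phi_*H^2$.

**Proof:** Let $\eta_i$ be $\sqrt N\bar\epsilon_i/H$ multiplied by an independent random sign. Put $V_i=\min\{\eta_i^2,\mu\sqrt N|\eta_i|\}$ and $\delta=N/(d+N)$. By (8),

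$$E[\eta_i^2e^{V_i}]\le\delta,\qquad\mu^2\eta_i^2\le V_i.$$

Let $B$ be one of the matrices $B_j=A_j'/\sqrt{\phi_*}$. Its operator norm is at most 1, its row norms $\gamma_i$ are at most $\mu$, and $f=\|B\|_F^2\le d$. Put $G=\|B^T\eta\|^2$ and $r=2\lceil N\rceil\in[2N,4N]$. We claim that

$$EG^r\le(CN)^r f/d.\tag{13}$$

Write $G=\Delta+O$, where $\Delta=\sum_i\gamma_i^2\eta_i^2$ is the diagonal part of the quadratic form. From $e^x\le1+xe^x$ we obtain

$$Ee^\Delta\le\prod_i(1+\gamma_i^2\delta)\le e^{Nf/d}\le1+e^Nf/d.$$

Hence $E\Delta^r\le r!\,e^Nf/d\le(CN)^rf/d$.

For $|z|\le\mu\sqrt N$ we have $|z\eta_i|\le V_i+z^2/4$. By symmetry,

$$Ee^{z\eta_i}\le1+\tfrac12z^2E[\eta_i^2e^{|z\eta_i|}]\le1+\tfrac12z^2e^{z^2/4}\le e^{z^2}.$$

If $\|g\|\le1$ and $\|g\|_\infty\le\mu$, it follows that $E\cosh(\sqrt N\langle g,\eta\rangle)\le e^N$. Thus

$$E\langle g,\eta\rangle^r\le r!\,N^{-r/2}e^N\le(CN)^{r/2}.$$

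The decoupling inequality (Vershynin, 2018, Theorem 6.1.1 and Remark 6.1.3) gives $EO^r\le4^rE\langle BB^T\eta,\eta'\rangle^r$, where $\eta'$ is an independent copy of $\eta$. The vector $BB^T\eta$ has Euclidean norm at most $\sqrt G$ and entries at most $\mu\sqrt G$ in absolute value. Conditioning on $\eta$, we conclude that

$$EG^r\le2^rE\Delta^r+(C_1N)^{r/2}EG^{r/2}$$

for an absolute constant $C_1$.

With $\tau=4C_1N$, use $G^{r/2}\le\tau^{r/2-1}G+\tau^{-r/2}G^r$. The last term above is then at most $\tau^{r-1}EG+2^{-r}EG^r$. Since $G$ is bounded and $EG\le\delta f\le Nf/d$, this proves (13).

Let $\bar G$ be the mean of the $s$ largest values of $\|B_j^T\eta\|^2$. By Jensen's inequality, (11) and (13),

$$E\bar G\le\Big(\frac1s\sum_jE\|B_j^T\eta\|^{2r}\Big)^{1/r}\le CN(R/d)^{1/r}\le CN\sqrt e.$$

Symmetrization gives $EZ'(\xi)^2\le4\phi_*H^2E\bar G/N$. Q.E.D.

For the small rows, we classify groups by how many observations they need in order to accumulate a given weight. A related pigeonhole argument gives column sparsity lower bounds for restricted isometries (Nelson and Nguyen, 2013).

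**Lemma 4.** $E\big(Z''(\xi)-\sigma\sqrt{2\phi_1L}\big)_+^2\le C\phi_*H^2$.

**Proof:** Put $\omega=2\sqrt{\phi_*/s_*}$ and $\ell(v)=v\log(5en/v)$. Let $v_j$ be the largest integer $v\le\lceil L\rceil$ such that $\|(A_j'')^Tz\|\le\omega$ for every unit vector $z$ with at most $v$ nonzero entries. The value $v=1$ qualifies. Set $x_j=\min\{L,5\ell(v_j)\}$.

*Step 1: counting.* Suppose $v_j=v<\lceil L\rceil$. Then $\|A_j^Tz\|>\omega$ for some $(v+1)$-sparse unit vector $z$. Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $v+1$, with at most $\binom n{v+1}5^{v+1}\le e^{2\ell(v)}$ points in total. At some net point, $\|A_j^Tz\|>\omega/2$.

By (10), each net point serves fewer than $s_*\le n^2\le e^{2\ell(v)}$ groups. So at most $e^{4\ell(v)}$ groups have $v_j=v$. Groups with $v_j=\lceil L\rceil$ have $x_j=L$. Hence

$$\sum_je^{-x_j}\le pe^{-L}+\sum_{v=1}^ne^{-\ell(v)}\le2s.\tag{14}$$

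The ratio $y=x_j/v_j$ satisfies

$$y\le5\log(en/x_j)+5\log(5y)\le5\log(en/x_j)+y/2+C.$$

Since $x\log(en/x)$ increases on $(0,n]$, this gives

$$x_j^2/v_j\le Cx_j\log(en/x_j)\le C\Lambda.\tag{15}$$

*Step 2: one group.* We use the following consequence of Klein and Rio (2005, Theorem 1.1). Let $F$ be a countable supremum of sums $\sum_ig_i\xi_i$, where the $\xi_i$ are independent and centered. Suppose each summand is bounded by $M$ in absolute value and each sum has variance at most $\varsigma^2$. Then, with probability at least $1-e^{-x}$,

$$F\le EF+\sqrt{2(\varsigma^2+2M\,EF)x}+3Mx\le2EF+\varsigma\sqrt{2x}+4Mx.$$

Fix $j$ and write $v=v_j$. For a unit vector $u$, let $g(u)$ be $A_j''u$ with its $v$ largest entries in absolute value set to zero. The removed entries have Euclidean norm at most $\omega$. Their ℓ₁-norm is therefore at most $\omega\sqrt v$, and $\|g(u)\|_\infty\le\omega/\sqrt v$.

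Put $\kappa=4H\sqrt{\phi_*/\Lambda}$, so that $\omega|\xi_i|\le2\omega H/\mu\le\kappa$. Let $F=\sup_u\langle g(u),\xi\rangle$ over a countable dense set of unit vectors. Then

$$\big|F-\|(A_j'')^T\xi\|\big|\le\kappa\sqrt v,\qquad EF\le\sigma\sqrt d+\kappa\sqrt v.$$

We may take $M=\kappa/\sqrt v$ and $\varsigma^2=\sigma^2\phi_1$. Thus, with probability at least $1-e^{-x}$,

$$\|(A_j'')^T\xi\|\le2\sigma\sqrt d+\sigma\sqrt{2\phi_1x}+3\kappa\sqrt v+4\kappa x/\sqrt v.$$

Take $x=x_j+z$ with $z\ge0$. Using (15), $v\le2\Lambda$, $x_j\le L$ and $\sigma\sqrt d\le H$, we obtain

$$P\big(\|(A_j'')^T\xi\|>\theta+C\sqrt{\phi_*}Hz\big)\le e^{-x_j-z},\qquad\theta=\sigma\sqrt{2\phi_1L}+C\sqrt{\phi_*}H.$$

*Step 3: summation.* Integrating this tail bound and using (14),

$$E(Z''(\xi)-\theta)_+^2\le\frac1s\sum_jE\big(\|(A_j'')^T\xi\|-\theta\big)_+^2\le C\phi_*H^2.$$

The lemma follows from the definition of $\theta$. Q.E.D.

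Combining (9), (12) and Lemmas 3 and 4 proves (7), and hence (a) and (b). For (c), Gaussian concentration gives

$$P\big(\|w_j\|>\sigma\sqrt d+\sigma\sqrt{2\phi_1(L+z)}\big)\le e^{-L-z}.$$

Since $\phi_1\le d$, Step 3 yields (7) with $\sigma^2d$ in place of $\phi_*H^2$. This completes the proof of Theorem 1. Q.E.D.

**Corollary 1 (Rates of convergence).** *Let $p\ge n$ and let Assumption 1 hold. Suppose $k/s$, $1/\phi_-$ and $\phi_*$ are bounded. The constants below depend only on these bounds and on $q$ or $\alpha$.*

*(a) If $E|\epsilon_i|^q\le\nu^q$ for all $i$, with $q\ge2$, then*

$$E\|\widetilde\beta-\beta\|^2\lesssim\sigma^2\frac{s(d+L)}n+\nu^2\Big(\frac{s\mu^2}n\Big)^{1-2/q}.$$

*(b) If $E\exp(|\epsilon_i/\nu|^\alpha)\le2$ for all $i$, with $0<\alpha\le2$, then*

$$E\|\widetilde\beta-\beta\|^2\lesssim\nu^2\frac sn\Big(d+L+\log^{2/\alpha}\frac{en}{sd}\Big).$$

*(c) If all $|\epsilon_i|$ are stochastically dominated by one fixed square-integrable variable $W$, then $E\|\widetilde\beta-\beta\|^2\to0$ whenever $s(d+L)/n\to0$.*

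**Proof:** We have $N\le L$, and $H(W)\le y$ whenever $\Gamma_W(y)\le y^2$.

(a) The function $e^V/V^{q-2}$ increases for $V>q-2$, and $(d+N)e^{N/2}\le2de^N=2eR$. Considering the ranges $V\le q-2$, $q-2<V\le N/2$ and $V>N/2$, we get for all $V\ge0$

$$\min\{R,(d+N)e^V\}\le e^{q-2}(d+N)+2eR(2V/N)^{q-2}.$$

Since $\psi(x)\le\mu|x|$,

$$\Gamma_{\epsilon_i}(y)\le e^{q-2}(d+N)\sigma^2+2eR(2\mu/y)^{q-2}\nu^q.$$

Hence $H^2\le C_q[\sigma^2(d+N)+\nu^2R^{2/q}\mu^{2-4/q}]$.

(b) Take $\nu=1$ and $y\ge(2N)^{1/\alpha}$. Then $N\min\{1,\epsilon_i^2/y^2\}\le|\epsilon_i|^\alpha/2$. Using $R\le de^N$,

$$\Gamma_{\epsilon_i}(y)\le(d+N)E[\epsilon_i^2e^{|\epsilon_i|^\alpha/2}]\le C_\alpha(d+N).$$

So $H^2\le C_\alpha(d+N^{2/\alpha})$.

(c) Here $(d+N)/R\to0$. For each fixed $\gamma>0$, dominated convergence gives $\Gamma_W(\sqrt{\gamma R})/R\to0$. Thus $H^2/R\to0$. Q.E.D.

**Remark 2.** The proof of Liu and Zhang uses the condition $e_n\phi_{\min}\ge18\phi_{\max}$, with eigenvalues taken over $e_n^2sd$ and $(s+n)d$ arbitrary columns respectively. This implies Assumption 1 with $k=\lfloor e_n^2s\rfloor-s$. For $\mu=1$ we have $s_*\le n$, so $\phi_*$ is at most their $\phi_{\max}$. Theorem 1(c) recovers their rate and the later Gaussian rates; the new content is in (a) and (b).

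Alternatively, (4) places the error in the cone $\sum_j\|h_j\|\le5\sqrt s\|h\|$. So (6) also holds without Assumption 1 if $\phi_-$ is replaced by the restricted eigenvalue on that cone.

**Remark 3.** Take $q=6$, $s=\mu=1$ and $d\asymp\log p\asymp n^{1/3}$. Corollary 1 gives $n^{-2/3}$, which is the Gaussian rate. The truncation bound in the introduction gives only $n^{-4/9}$.

## 4 Applications of the Main Results

### 4.1 Minimax Rates for Fixed Designs

Let $p\ge n$, let all groups have size $d$, and let $\mu^{-2}\le s$ be a power of two. Put $K=\max\{32s,s_*\}$ and assume $K(d+L)\le cn$ for a small enough $c$. Let $\mathcal X_\mu$ be the set of standardized designs that satisfy (5) and

$$\tfrac12\le\phi_{\min}(K)\le\phi_{\max}(K)\le\tfrac32.$$

These designs satisfy Assumption 1 with $k=31s$. For a class $\mathcal P$ of centered laws, define

$$\mathcal R(\mu,\mathcal P)=\sup_{X\in\mathcal X_\mu}\ \inf_{\check\beta}\ \sup E\|\check\beta-\beta\|^2.$$

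The inner supremum is over $|S(\beta)|\le s$ and over independent errors whose possibly different laws lie in $\mathcal P$. The estimator may depend on $X$, $s$ and $\mathcal P$.

**Theorem 2 (Minimax rates).** *(a) If $\mathcal P$ consists of the centered laws with $q$-th absolute moment at most 1, where $q\ge2$, then*

$$\mathcal R(\mu,\mathcal P)\asymp_q\frac{s(d+L)}n+\Big(\frac{s\mu^2}n\Big)^{1-2/q}.$$

*(b) Let $\mu=1$ and $EW^2=1$. Let $\mathcal P$ consist of the centered laws whose absolute value is stochastically dominated by $|W|$, and suppose it contains $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. Then*

$$c\,\sigma_0^2\,\frac sn\big(L+H(W)^2\big)\le\mathcal R(1,\mathcal P)\le C\,\frac sn\big(L+H(W)^2\big).$$

*In both cases $\widetilde\beta$, with $k=31s$, attains the upper bound.*

In particular, the Gaussian rate survives under $q$ moments exactly when $d+L\gtrsim\mu^{2-4/q}(n/s)^{2/q}$.

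**Proof:** The upper bounds are Theorem 1 and Corollary 1.

For the lower bounds we use the following designs. Let $n_1\in[n/3,n/2]$ be a multiple of $\mu^{-2}$. Choose orthonormal *special columns* of $A$, supported on the first $n_1$ rows, with at most $d$ in each group. Every other column is zero on those rows and has independent random entries $\pm(n-n_1)^{-1/2}$ on the rest.

The singular value bound for sub-Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) and a union bound over at most $e^{KL}$ sets of groups give the required eigenvalues with positive probability. The random rows satisfy (5), since $2d/n\le1/s\le\mu^2$.

On any such design, $\mathcal N(0,\sigma_0^2)$ noise forces a risk of at least

$$c\,\sigma_0^2\,s(d+L)/n.\tag{16}$$

Indeed, with $s$ known active groups the minimax risk is $\sigma_0^2\operatorname{tr}(X_S^TX_S)^{-1}\ge\sigma_0^2sd/n$. Also, for any $n\times p$ standardized design, the minimax risk over $s$-sparse vectors is at least $c\sigma_0^2s\log(p/s)/n$ (Candès and Davenport, 2013, Theorem 1). Apply this to one column from each group.

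The next two lemmas construct noise that imitates a signal. The first extends the mechanism behind the identity design bound of Comminges et al. (2021).

**Lemma 5.** *Let $t=\lfloor s\mu^2\rfloor$. Suppose $\mathcal P$ contains the point mass at zero and the law of a variable $\vartheta$ with $P(\vartheta\ne0)\le t/n$. Then $\mathcal R(\mu,\mathcal P)\ge E\vartheta^2/24$.*

**Proof:** Take as special columns, one per group, the columns of a block diagonal matrix whose blocks are normalized Hadamard matrices of order $\mu^{-2}$. Then (5) holds. Every $t$-sparse vector on the first $n_1$ rows equals $Xb$ for some $b$ supported on the special columns, with $|S(b)|\le s$.

Let the errors be independent copies of $\vartheta$ on those rows and zero elsewhere. Let $\Omega$ be the event that at most $t$ are nonzero. On $\Omega$, write $\epsilon=Xb$ as above, so that $\|b\|^2=\|\epsilon\|^2/n$. For each $i$, Markov's inequality shows that fewer than $t$ other errors are nonzero with probability at least $1/2$. Hence $E[\|b\|^2\mathbf 1_\Omega]\ge E\vartheta^2/6$.

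Let $\check\beta$ have maximal risk $r_0$; by convexity we may take it nonrandomized. The noiseless case gives $\|\check\beta(Xb)-b\|^2\le r_0$. The case $\beta=0$ gives $E\|\check\beta(\epsilon)\|^2\le r_0$. Therefore $E[\|b\|^2\mathbf 1_\Omega]\le4r_0$. Q.E.D.

Part (a) follows from (16) and Lemma 5, with $\vartheta=\pm(n/t)^{1/q}$ with probability $t/(2n)$ each and zero otherwise.

For (b) we must also treat errors that are moderately large and too frequent to form a sparse vector. We use the planting argument of Achlioptas and Coja-Oghlan (2008), in the form used by Mossel et al. (2022).

**Lemma 6.** *Let $\mathcal F$ be a family of $u$-element sets of rows, and let $a>0$. Suppose each $U\in\mathcal F$ has a vector $\beta^U$, supported on one group $j(U)$, with $X\beta^U=a\mathbf 1_U$ and $\|\beta^U\|^2=ua^2/n$.*

*Draw $U$ uniformly and set $\beta=\beta^U$. On the rows of $(\bigcup\mathcal F)\setminus U$, let the errors independently equal $a$ or $-a$ with probability $\rho\le1/2$ each, and zero otherwise. Let all other errors vanish.*

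*Let $M'$ count the sets $U'\in\mathcal F$ contained in $I=\{i:Y_i=a\}$ with $j(U')=j(U)$. If $|\mathcal F|\rho^u\ge16\,EM'$, the Bayes risk is at least $ua^2/(2n)$.*

**Proof:** Let $P_0$ be the law of $Y$ when nothing is planted. Given $U$, the density of $Y$ with respect to $P_0$ is $\rho^{-u}\mathbf 1\{U\subseteq I\}$. Let $M$ count all members of $\mathcal F$ inside $I$, and put $m=|\mathcal F|\rho^u$. The posterior is uniform on these $M$ sets. The marginal density of $Y$ is $M/m$, so $P(M\le m/4)\le1/4$.

A posterior draw $U'$ therefore satisfies

$$P\big(j(U')=j(U)\big)=E[M'/M]\le\tfrac14+4EM'/m\le\tfrac12.$$

The Bayes risk equals $\frac12E\|\beta^U-\beta^{U'}\|^2$, which is at least $ua^2/(2n)$. Q.E.D.

Now write $H=H(W)$ and $V=NW^2/H^2$. Since $\psi(x)\le x^2$,

$$H^2\le E\big[W^2\min\{R,(d+N)e^V\}\big].$$

One of the following three ranges contributes at least $H^2/3$ to this expectation.

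*Case 1: $V\le1$.* Then $H^2\le3e(d+L)$, and (16) suffices.

*Case 2: $V>N/20$.* Give $W\mathbf 1\{V>N/20\}$ a random sign. If it is nonzero with probability greater than $1/R$, thin it independently so that this probability is $1/R$. The resulting variable $\vartheta$ has its law in $\mathcal P$ and satisfies $E\vartheta^2\ge H^2/(20R)$. Lemma 5 gives $\mathcal R\ge csH^2/n$.

*Case 3: $1<V\le N/20$.* With $\delta=N/(d+N)$, we have $E[Ve^V\mathbf 1\{1<V\le N/20\}]\ge\delta/3$. Since $\sum_{l\ge1}(l+1)e^{1-3l}<1/3$, some integer $1\le l<N/20$ satisfies $P(V>l)\ge\delta e^{-4l}$. Set

$$a^2=\frac{lH^2}N,\qquad u=\Big\lfloor\frac N{20l}\Big\rfloor,\qquad r=\max\{1,\lfloor d/u\rfloor\},\qquad\rho=\frac{e^{-4l}}{6r}.$$

Then $ua^2\ge H^2/40$ and $1/\delta\le1+d/u\le3r$. So $2\rho\le P(|W|>a)$, and the error laws of Lemma 6 lie in $\mathcal P$.

Among the first $n_1$ rows, form $s$ disjoint sections of $J=\lfloor n_1/(sur)\rfloor$ blocks each. Every block consists of $u$ cells of $r$ rows and is assigned its own group. If $r=1$, the group's special column is the normalized indicator of the block. If $r\ge2$, its special columns are the $ur\le d$ coordinate vectors of the block.

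In one section, let $\mathcal F$ consist of the sets obtained by choosing a block and then one row from each of its cells. Then

$$|\mathcal F|\rho^u=J(e^{-4l}/6)^u,\qquad EM'\le(1+r\rho)^u\le2^u.$$

Since $r\le d$, $u\le N/20$ and $N>20$,

$$J\ge\Big\lfloor\frac{e^{N-1}}{3u}\Big\rfloor\ge\frac{e^N}N\ge16e^{7N/20}\ge16(12e^{4l})^u.$$

Thus Lemma 6 applies. Plant independently in the $s$ sections. The Bayes risks add, giving $\mathcal R\ge sH^2/(80n)$.

Together with (16) and $\sigma_0\le1$, the three cases prove (b). Q.E.D.

### 4.2 The Order of the Eigenvalue Condition

For Gaussian noise, eigenvalue bounds on $O(s)$ groups suffice. Theorem 1 involves $s_*$ groups, which is of the same order when $s\mu^2\gtrsim\Lambda$. For small $s$, some increase in the order is necessary for every estimator.

**Proposition 2.** *Fix $q\ge4$ and an integer $K_0\ge1$, and let $s=d=1$. For infinitely many $n$ there is a design with $\log p\asymp\sqrt n\log n$ and $\frac12\le\phi_{\min}(K_0)\le\phi_{\max}(K_0)\le\frac32$ with the following property. Over independent centered errors with $E|\epsilon_i|^q\le1$, every estimator has maximal risk at least $c\,n^{-1/2+1/(2K_0q)}$.*

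For these dimensions, the rate in Corollary 1(a) would be $n^{-1/2}\log n$.

**Proof:** We use the matrices of DeVore (2007). For a large prime $Q$, index the $n=Q^2$ rows by $\mathbb F_Q^2$. The columns are the normalized indicators of the graphs of the $p=Q^v$ polynomials of degree less than $v=\lfloor Q/(2K_0)\rfloor$. Distinct columns of $A$ have inner product at most $1/(2K_0)$, so Gershgorin's theorem gives the eigenvalue bounds.

Apply Lemma 6 to these graphs, with $u=Q$, $M'=1$,

$$\rho=(16/p)^{1/Q}\le CQ^{-1/(2K_0)},\qquad a=(2\rho)^{-1/q}.$$

The errors have $q$-th absolute moment at most 1, and the risk is at least $a^2/(2Q)$. Q.E.D.

We have not determined the smallest sufficient order of the eigenvalue condition, or the minimax rate for $\mu^2<1/s$. The optimality in Theorem 2 is over a class of designs, and an individual design in the class may admit a faster rate.
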